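# From Static to Driven Biases: The Critical Force for Learning a Langevin Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simulation time needed to learn the spectrum of an overdamped Langevin generator when the bias acts only through prescribed collective variables $\xi$, which need not describe the transitions. We work on a torus of fixed dimension $d\ge2$, at low temperature $1/\beta$, in the worst case over smooth potentials whose force is at most one. Equilibrium data from static biases are exponentially expensive whenever $\xi$ has rank below $d$. For a single trajectory under a time-dependent bias, we identify a critical force, given by an explicit geometric constant of $\xi$. Below it, every adaptive protocol needs time $e^{c\beta}$. Above it, polynomial time suffices, provided that the gradients of $\xi$ are bracket generating and that the force limit may be exceeded by arbitrarily small impulses. More precisely, on $C^s$ balls with $s\ge d+1$, a random bias independent of the potential and the temperature yields all eigenvalues to fixed relative accuracy in time $O(\beta^{1+(d-2)/s}\log^3\beta)$. When only positions are observed, this is optimal up to logarithms, even among biases acting on all coordinates. The critical force is infinite for every single real or angular collective variable, and finite for a generic pair.

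## 1 Introduction

The slow eigenpairs of the Langevin generator encode the metastable states of a molecular system and the rates of exchange between them. Because transitions are rare, data are usually produced with a bias potential that depends on a few collective variables (CVs). Devergne, Kostic, Parrinello and Pontil [1] showed that the eigenpairs can be estimated consistently by reweighting equilibrium samples from a static bias. Their work suggests two directions of improvement. Their experiments extract useful information from a poor CV, and they name the restriction to time-independent biases as a main limitation. We ask how far one can go when the CVs are unrelated to the transitions and the bias is free to change in time.

Existing guarantees do not answer this question. The finite-sample bounds of [2], which continue [1, 3], use equilibrium samples and carry a factor $e^{2\beta\|V\|_\infty}$, where $V$ is the bias. The bounds for adaptive biasing force [4] and the recent polynomial bounds for umbrella sampling [5] assume a log-Sobolev inequality on the level sets of the CVs. They are effective only when the CVs already resolve the barriers. Methods that correct rates for poor CVs [6] rely on an ansatz for the effect of the bias.

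It is also known that driving can accelerate barrier crossing [7], and steering along CVs is used to propose Monte Carlo moves [8]. The closest rigorous result that we know is due to Christie, Feng, Iyer and Novikov [9], who remove metastability by adding a mixing drift. Their drift is built from the potential, acts on all coordinates, and is rescaled as the temperature falls. Ours is the gradient of a function of the given CVs, and depends on neither the potential nor the temperature.

**Contributions.** In the worst-case setting of Section 2, we prove the following.

1. Every CV map has a critical force $K_c=1/\tau(\xi)$ below which learning from one trajectory takes exponential time, whatever feedback is used (Theorem 2).
2. For bracket generating CVs this threshold is exact, once arbitrarily small extra impulses are allowed. Above it, the whole spectrum is learned in polynomial time (Theorem 4).
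3. The polynomial exponent cannot be improved by any bias or any estimator based on positions (Theorem 3).
4. One real or angular CV always has $K_c=\infty$, whereas two generic CVs have $K_c<\infty$ in every dimension (Proposition 5 and Corollary 6).

For $d\ge3$, the same two CVs are exponentially slow in the equilibrium setting of [1] (Proposition 1). Removing the time-independence assumption of [1] thus brings an exponential gain in the worst case.

**Paper organization.** Section 2 sets up the problem and Section 3 treats static biases. Section 4 contains the lower bounds for driven simulations, and Section 5 the matching method. Section 6 gives examples. Proofs are in the appendix.

## 2 Learning a generator through collective variables

**Langevin dynamics.** Let $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge2$, with normalized Lebesgue measure $dx$. A potential $U$ and an inverse temperature $\beta\ge1$ define the generator
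$$\mathcal Lf=-\langle\nabla U,\nabla f\rangle+\beta^{-1}\Delta f .$$
It is self-adjoint in $L^2_\pi$, where $\pi(dx)\propto e^{-\beta U(x)}dx$. Its eigenvalues are $0=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $f_i$. We fix an integer $s\ge d+1$ and set
$$\mathcal U=\{U\in C^\infty(\mathcal X):\|\nabla U\|_\infty\le1\},\qquad \mathcal U_R=\{U\in\mathcal U:\|U\|_{C^s}\le R\},\qquad q=\frac{d-2}{s}.$$
Here $\|U\|_{C^s}$ is the largest supremum norm of a partial derivative of order at most $s$. The bound on $\nabla U$ fixes the unit of force.

**Driven simulations.** The CVs form a smooth map $\xi:\mathcal X\to\mathbb R^k$ with Jacobian $D\xi$. An angle $\vartheta$ is represented by $(\cos\vartheta,\sin\vartheta)$. A *protocol* produces one trajectory of
$$dX_t=-\nabla U(X_t)\,dt-D\xi(X_t)^\top u_t\,dt+\sqrt{2/\beta}\,dW_t,\qquad X_0=x_0, \tag{1}$$
where $u_t\in\mathbb R^k$ is a bounded nonanticipating function of the path and of an independent random seed. A bias $V_t=v_t\circ\xi$ corresponds to $u_t=\nabla v_t(\xi(X_t))$, so biases built on the fly are included.

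The protocol is *$(K,\sigma)$-admissible* if, along every path,
$$\int_{t_1}^{t_2}|u_t|\,dt\le K(t_2-t_1)+\sigma\qquad\text{for all }t_1\le t_2. \tag{2}$$
Thus $K$ is the force that can be sustained, and $\sigma$ is a tolerance for brief impulses. The case $\sigma=0$ is the hard limit $|u_t|\le K$.

**The learning task.** The learner knows $\xi$, $\beta$ and the bias, and observes $(X_t)_{t\le T}$. A procedure *succeeds* on $U$ if its output satisfies $\widehat\lambda_1/\lambda_1\in[\frac12,2]$ with probability at least $\frac34$. Let $T^*(\beta;K,\sigma,R)$ be the infimum of the times $T$ at which some $(K,\sigma)$-admissible protocol and some estimator succeed for all $U\in\mathcal U_R$ and all $x_0$.

## 3 Learning from static biases

We begin with a benchmark, which formalizes the familiar problem of hidden barriers. An *equilibrium scheme* performs a sequence of runs. For run $j$ it uses all earlier data to choose a smooth function $v_j$, of any size, and a duration $t_j\ge0$. It receives a stationary Langevin trajectory of that duration for the potential $U+v_j\circ\xi$. Its cost is a deterministic upper bound on $\sum_j(1+t_j)$. This covers the sampling model of [1], as well as adaptive umbrella sampling with equilibration provided for free.

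Let $H(U)=-\lim_{\beta\to\infty}\beta^{-1}\log|\lambda_1|$ be the Arrhenius exponent of the unbiased dynamics (see Appendix A).

**Proposition 1.** *Suppose that $\operatorname{rank}D\xi<d$ everywhere. There is a double-well potential $U_0\in\mathcal U$ with $H(U_0)>0$ and the following property. For every $\gamma>0$ there is $U_1\in\mathcal U$ such that, for large $\beta$, every equilibrium scheme that succeeds on both $U_0$ and $U_1$ costs at least $e^{\beta(H(U_0)-\gamma)}$.*

On the exponential scale, then, no estimator based on static biases beats the unbiased relaxation time on these examples. The reason is that a static bias leaves the conditional law of $X$ given $\xi(X)$ unchanged. A driven simulation is not subject to this constraint.

## 4 Lower bounds for driven simulations

**The critical force.** The bias pushes across a hypersurface with unit normal $\mathbf n$ only through the vector $D\xi\,\mathbf n$. This leads us to define
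$$\tau(\xi)=\inf_\Omega\ \max_{x\in\partial\Omega}|D\xi(x)\,\mathbf n(x)|,\qquad K_c=\frac1{\tau(\xi)}\in(0,\infty]. \tag{3}$$
The infimum runs over smooth domains $\Omega\subset\mathcal X$ with nonempty boundary. The constant $\tau$ involves neither the potential nor the temperature.

**Theorem 2.** *Let $\xi$ be any smooth CV map and let $0\le K<K_c$. There exist $\sigma,c>0$, potentials $U_0,U_1\in\mathcal U$ and a point $x_0$ such that, for large $\beta$, every $(K,\sigma)$-admissible procedure that succeeds on both potentials from $x_0$ has $T\ge e^{c\beta}$. This remains true if the learner is also shown $U(X_t)$ and $\nabla U(X_t)$.*

**A limit for all biases.** Even when exploration is easy, thermal noise limits the information in a trajectory.

**Theorem 3.** *Let $R>0$. Replace $D\xi^\top u_t$ in (1) by an arbitrary bounded nonanticipating force in $\mathbb R^d$, with no restriction on its bound. For large $\beta$, every procedure that observes only the trajectory and succeeds on all of $\mathcal U_R$ has*
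$$T\ge c\,\beta^{1+q}(\log\beta)^{-2-q},\qquad c=c(d,s,R)>0 .$$

## 5 Optimal generator learning from driven simulations

We call $\xi$ *bracket generating* if the fields $\nabla\xi_1,\dots,\nabla\xi_k$ and their iterated Lie brackets span $\mathbb R^d$ at every point. Pushing along one CV after another can then move the system along the level sets of $\xi$.

**Driving the system.** The method alternates between driven phases and *releases*, which are unit time intervals without bias. Each driven phase applies a linear bias $V_t=u_t^\top\xi$. Its schedule $u$ is drawn independently from a fixed law $\mathsf Q$, constructed in Appendix C. The key property of $\mathsf Q$ is that the state during the release has density at least $\kappa>0$ on $\mathcal X$, uniformly in the starting point, the potential and the temperature.

**Regression on the releases.** This density is unknown, so the importance weights of [1] are unavailable. We use weights that depend only on the past, a continuous-time form of the decorrelation idea of [10].

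Take the dictionary $z=(z_1,\dots,z_m)$ consisting of
$$\sqrt2\,|\nu|^{-1}\cos(\nu^\top x),\qquad \sqrt2\,|\nu|^{-1}\sin(\nu^\top x),\qquad \nu\in\mathbb Z^d,\quad 0<|\nu|_\infty\le N,$$
with one $\nu$ from each pair $\pm\nu$. Let $J(x)\in\mathbb R^{d\times m}$ have columns $\nabla z_i(x)$, and let $\chi_t$ be the indicator of the releases. Given $\alpha>0$, define
$$\dot P_t=-\alpha\chi_tJ(X_t)^\top J(X_t)P_t,\quad P_0=I,\qquad \widehat\theta=-\alpha\int_0^T\chi_tP_t^\top J(X_t)^\top dX_t . \tag{4}$$
Finally, fix an even smooth function $\varphi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. Let $S_M$ be the Fourier multiplier $\varphi(\nu/M)$.

> **Algorithm 1: Drive, release and regress**
>
> **Parameters:** the law $\mathsf Q$, and $n,N,M,\alpha$ as in (12).
> 1. Repeat $n$ times: draw $u\sim\mathsf Q$, apply the bias $u_t^\top\xi$, then release for one unit of time.
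> 2. Compute $\widehat\theta$ from (4) and set $\widehat U=S_M(z^\top\widehat\theta)$.
> 3. Return the eigenpairs $(\widehat\lambda_i,\widehat f_i)$ of the generator with potential $\widehat U$.

For $i\ge1$, let $\gamma_i=\inf_{j\ne i}|\lambda_j-\lambda_i|/|\lambda_j+\lambda_i|$ be the relative spectral gap.

**Theorem 4.** *Let $\xi$ be bracket generating.*

*(a) Let $K>K_c$ and $\sigma,R>0$. There exist a law $\mathsf Q$ on uniformly bounded schedules and a constant $C$, depending only on $(\xi,K,\sigma,R,s)$, such that the following holds. For all $\beta\ge1$ and $\varepsilon,\delta\in(0,\frac14]$, Algorithm 1 is $(K,\sigma)$-admissible and simulates for a time*
$$T\le C\,\frac{\beta}{\varepsilon^2}\Big(\frac\beta\varepsilon\Big)^{q}\log^3\frac{\beta}{\varepsilon\delta}.$$
*For every $U\in\mathcal U_R$ and every $x_0$, with probability at least $1-\delta$,*
$$e^{-\varepsilon}\le\frac{\widehat\lambda_i}{\lambda_i}\le e^{\varepsilon}\qquad\text{and}\qquad \gamma_i\,\sin_{L^2_\pi}\angle(\widehat f_i,f_i)\le4\varepsilon\qquad\text{for all }i\ge1 .$$

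*(b) There is $K_0=K_0(\xi)<\infty$ such that the same conclusions hold under the hard limit $|u_t|\le K_0$, for every $R$, with a law $\mathsf Q$ that depends only on $\xi$.*

The errors are relative, so the result applies to exponentially small rates. The proof also shows that the Boltzmann density of $\widehat U$ is within a factor $e^{\varepsilon}$ of the true one. It can therefore be used to form the covariance and energy matrices of [1] for any dictionary.

**How many variables are needed.** The bracket condition holds for typical pairs of CVs, while a single CV always admits traps.

**Proposition 5.**

*(a) For $k\ge2$, bracket generating maps form an open dense subset of $C^\infty(\mathcal X,\mathbb R^k)$.*

*(b) We have $\tau(\xi)=0$ if $\xi$ is a single real CV, a single angle, or any map that does not depend on one of the coordinates.*

**Corollary 6.** *Let $\xi$ be bracket generating, for instance a generic pair of CVs. Then $K_c<\infty$, and as $\beta\to\infty$:*

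- *if $K<K_c$, then $T^*\ge e^{c\beta}$ for some $c>0$, all small $\sigma\geq0$ and all large $R$;*
- *if $K>K_c$, then $c\,\beta^{1+q}\log^{-3}\beta\le T^*\le C\,\beta^{1+q}\log^3\beta$ for all $\sigma,R>0$, with $c,C>0$ independent of $\beta$.*

*Proof.* The two potentials of Theorem 2 lie in $\mathcal U_R$ for large $R$, which gives the first item. Comparing it with Theorem 4(b) gives $K_c\le K_0$. The second item follows from Theorems 3 and 4(a), since $q<1$. ∎

## 6 Examples

**All coordinates.** For $\xi=(\cos x_j,\sin x_j)_{j\le d}$ we have $|D\xi\,\mathbf n|=1$, so $K_c=1$. As expected, the bias must exceed the largest physical force.

**One angle.** For $\xi=(\cos x_1,\sin x_1)$ we have $K_c=\infty$. By Proposition 5(b), the same is true of any nonlinear angle.

**One angle and a companion.** Add to the previous example the single real CV
$$h(x)=\sum_{j=2}^d\sin(x_j+jx_1).$$
The bracket of $\nabla\cos x_1$ and $\nabla\sin x_1$ is $e_1$, so the Lie algebra contains every $\partial_1^l\nabla h$. The frequencies $j$ are distinct. By a Vandermonde argument, the algebra contains
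$$\cos(x_j+jx_1)(e_j+je_1)\quad\text{and}\quad\sin(x_j+jx_1)(e_j+je_1),\qquad j=2,\dots,d .$$
Hence $\xi=(\cos x_1,\sin x_1,h)$ is bracket generating, although its rank is at most two. For every $d\ge3$, its worst-case cost is exponential with equilibrium data and $\beta^{1+q}$, up to logarithms, with bounded driving.

## 7 Conclusions

For bracket generating CVs, the worst-case time needed to learn the generator passes from exponential to polynomial at the force $1/\tau(\xi)$. Above this force, two generic CVs attain the same exponent as unrestricted control of the whole system.

These results have several limitations. The dimension is fixed and the trajectory is observed continuously. The law $\mathsf Q$ comes from a compactness argument, and we do not control how the constants grow with $d$. The hard potentials in Theorem 2 depend on $K$, and their higher derivatives may grow with it. We leave open the critical case $K=K_c$, and the hard limit $\sigma=0$ for $K_c<K<K_0$.

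# Appendix

Constants $c,C$ may change from line to line and never depend on $\beta,\varepsilon,\delta$.

## A Background

**The spectral gap.** For smooth $U$, let $U^\sharp(x,y)$ be the infimum, over continuous paths from $x$ to $y$, of the maximum of $U$ along the path. By [11], the limit defining $H(U)$ exists and equals
$$H(U)=\max_{x,y}\big[U^\sharp(x,y)-U(x)-U(y)\big]+\min U . \tag{5}$$

**Testing.** Suppose that the values of $\lambda_1$ for $U_0$ and $U_1$ differ by a factor greater than four. This holds for large $\beta$ if $H(U_0)\ne H(U_1)$. No output is then accurate for both. If a procedure succeeds on both, the event $E$ that its output is accurate for $U_0$ satisfies
$$\mathbb P_0(E)-\mathbb P_1(E)\ge\tfrac12 . \tag{6}$$

**Martingales.** For a continuous local martingale $Z$ with $Z_0=0$ and for $a,b>0$,
$$\mathbb P\big(\exists t:\ Z_t\ge a+b\langle Z\rangle_t\big)\le e^{-2ab}. \tag{7}$$
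In particular, if $\langle Z\rangle\le v$, then $\mathbb P(\sup|Z|\ge a)\le2e^{-a^2/(2v)}$.

**Words.** A *word* is a finite sequence $(j_1,a_1),\dots,(j_l,a_l)$ with real amplitudes $a_i$. It acts on $\mathcal X$ by following the flow of $-\nabla\xi_{j_i}$ for time $a_i$, in order. Its *size* is $\sum|a_i|$. It is *regular* at $x$ if the derivative of the image of $x$ with respect to the amplitudes is onto.

We use the standard lemma behind the Chow–Rashevskii theorem [12, Section 3.2]: for bracket generating fields, every point admits regular words of arbitrarily small size.

**Lemma 7.** *Let $\xi$ be bracket generating. Any $x$ is mapped to any $y$ by a word that is regular at $x$. For every $\sigma'>0$ there is $r>0$ such that this word can be taken of size less than $\sigma'$ whenever $\operatorname{dist}(x,y)\le r$.*

*Proof.* A regular word followed by its inverse is a regular loop. So every point has arbitrarily small regular loops, and perturbing their amplitudes reaches a neighbourhood of that point. Let $D(x,y)$ be the infimum of the sizes of the words mapping $x$ to $y$. Then $D(x,y)\to0$ as $y\to x$.

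The function $D$ is symmetric and satisfies the triangle inequality. It is therefore finite by connectedness, and uniformly continuous by compactness. Appending a small regular loop at $y$ makes any word from $x$ to $y$ regular. ∎

## B Proofs of the lower bounds

### B.1 Proof of Proposition 1

**The potentials.** Near a point where $D\xi$ has maximal rank, the constant rank theorem gives coordinates in which $\xi$ does not depend on the last coordinate. Translation in that coordinate gives points $a\ne b$ and a diffeomorphism $\Theta$, from a neighbourhood of $b$ to one of $a$, with $\Theta(b)=a$ and $\xi\circ\Theta=\xi$.

Let $w$ be a Morse function on the circle with exactly two minima, both of value $0$, and two maxima, of values $1$ and $2$. Put
$$U^*(x)=w(x_1)+\sum_{j\ge2}(1-\cos x_j).$$
Every point is joined to one of the two minima of $U^*$ by a nonincreasing path, and these minima are joined at height $1$. Every path between them crosses one of the two hypersurfaces on which $x_1$ is a local maximum of $w$. On their union $U^*\ge1$, with equality only at one saddle. By (5), $H(U^*)=1$. Moreover, $H$ strictly increases if we add a nonnegative bump that is positive at this saddle and zero at the minima.

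Choose a diffeomorphism $\Psi$ of $\mathcal X$ that sends $a$ to a minimum and $b$ to the saddle. Set $U_0=H_0\,U^*\circ\Psi$, with $H_0>0$ so small that $|\nabla U_0|\le\frac12$. Then $H(U_0)=H_0=U_0(b)-U_0(a)$.

Take a small ball $B$ around $b$ on which $U_0-U_0\circ\Theta\ge H_0-\gamma/2$. Changing variables by $\Theta$ shows that, for every $v$, the Boltzmann measure $\pi'$ of $U_0+v\circ\xi$ satisfies
$$\pi'(B)\le p:=Ce^{-\beta(H_0-\gamma/2)},$$
with $C$ independent of $v$. Let $U_1=U_0+h\in\mathcal U$, where $h\ge0$ is a small bump with $h(b)>0$ and compact support $B'\subset B$. Then $H(U_1)>H(U_0)$.

**Visits to the bump.** Fix $\phi\in C_c^\infty(B)$ equal to one on $B'$, and consider a stationary run of length $t$ under $U_0$. Let $Z$ and $\widetilde Z$ be the Dynkin martingales of $\phi$ for the run and for its time reversal. By reversibility, both have second moment $2t\beta^{-1}\int|\nabla\phi|^2d\pi'\le Ctp$ at time $t$. The drift terms cancel in the decomposition of [13]:
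$$2\big(\phi(X_{t'})-\phi(X_0)\big)=Z_{t'}-\widetilde Z_t+\widetilde Z_{t-t'},\qquad 0\le t'\le t .$$
If the run starts outside $B$ and visits $B'$, one of the two martingales reaches $2/3$ in absolute value. By Doob's inequality, the run visits $B'$ with probability at most $C(1+t)p$. Conditioning on earlier runs and summing, a scheme of cost $T$ visits $B'$ with probability at most $CTp$.

Since $h\ge0$, the equilibrium density under $U_1$ is at least that under $U_0$ outside $B'$, for every bias. The two dynamics also agree until they hit $B'$. By induction on the runs, $\mathbb P_1$ dominates $\mathbb P_0$ on records that avoid $B'$. Hence $\mathbb P_0(E)-\mathbb P_1(E)\le CTp$, and (6) gives the claim. ∎

### B.2 Proof of Theorem 2

**The potentials.** Since $K\tau(\xi)<1$, some smooth domain $\Omega$ has $K|D\xi\,\mathbf n|<1$ on its boundary. Passing to a component, we take $\Omega$ connected. Let $g$ be the signed distance to $\partial\Omega$, positive outside. Choose $r,\gamma>0$ such that $\{|g|<4r\}$ is a tubular neighbourhood of $\partial\Omega$ and
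$$K\tau'\le1-2\gamma,\qquad \tau':=\max_{|g|\le r}|D\xi\,\nabla g| .$$
Choose $\sigma>0$ with $\tau'\sigma\le r/2$, and let $x_0\in\Omega$.

Let $\psi$ be smooth, with $0\le\psi'\le1$, with $\psi(t)=t$ on $[-r,r]$, and with $\psi'=0$ outside $(-2r,2r)$. Put $U_0=\psi\circ g\in\mathcal U$. Each nonempty sublevel set of $U_0$ is either $\mathcal X$ or diffeomorphic to $\overline\Omega$, and so is path connected. By (5), $H(U_0)=0$.

Let $U_1=U_0-h$, where $h$ is a nonzero bump supported in $\{g>2r\}$, with $0\le h\le r$ and $|\nabla h|\le1$. Then $U_1\in\mathcal U$, and its global minimum is attained in $\Omega$. A path from a maximizer of $h$ into $\Omega$ must cross $\{g=2r\}$, where $U_1=\max U_0$. Thus $H(U_1)\ge\max h>0$.

The two experiments have the same law until $X$ reaches $\{g=r\}$, even if $U$ and $\nabla U$ are observed along the path. By (6), it suffices to show that under $U_0$ this happens before time $T$ with probability at most $3(T+1)e^{-c\beta}$.

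**Crossing the wall.** If it happens, there are times $t_1<t_2\le T$ with $g(X_{t_1})=0$, $g(X_{t_2})=r$, and $0\le g(X_t)\le r$ in between. Let
$$Z_t=\sqrt{2/\beta}\int_0^t\nabla U_0(X)^\top dW,\qquad\text{so that}\quad d\langle Z\rangle_t\le2\beta^{-1}dt .$$
For $\beta\ge\|\Delta U_0\|_\infty/\gamma$, Itô's formula and (2) give
$$r\le\int_{t_1}^{t_2}\big(-1+\tau'|u_t|+\gamma\big)dt+Z_{t_2}-Z_{t_1}\le-\gamma(t_2-t_1)+\frac r2+Z_{t_2}-Z_{t_1}.$$
Put $j=\lfloor t_1\rfloor$. Then either $\sup_{t\in[j,j+1]}|Z_t-Z_j|\ge r/8$, or $t_2>j+1$ and
$$Z_{t_2}-Z_{j+1}\ge r/4+\gamma(t_2-j-1).$$
By (7) and a union bound over the integers $0\le j\le T$, the crossing has probability at most
$$(T+1)\big(2e^{-\beta r^2/256}+e^{-\beta\gamma r/4}\big).\qquad∎$$

### B.3 Proof of Theorem 3

Let $U_0=0$, for which $\lambda_1=-1/\beta$. Fix a smooth $\psi\ge0$, supported in the unit ball and equal to one on the ball of radius $\frac12$. Set
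$$h=\frac{d\log\beta}\beta,\qquad r=\Big(\frac{h\|\psi\|_{C^s}}R\Big)^{1/s}.$$
Choose at least $cr^{-d}$ disjoint balls $B(x_i,r)$, and let $U_i(x)=-h\,\psi((x-x_i)/r)$. For large $\beta$, all $U_i$ belong to $\mathcal U_R$.

**The gap changes.** Since $d\ge2$, there are Lipschitz functions $f$, equal to one on $B(x_i,r)$ and to zero outside $B(x_i,1)$, with $\int|\nabla f|^2dx\to0$ as $r\to0$. Their gradient vanishes wherever $U_i\neq0$. For large $\beta$,
$$\int_{B(x_i,r)}e^{-\beta U_i}dx\ge c(\beta r)^d\ge1 .$$
The complement of $B(x_i,1)$ has measure at least $\frac12$. Hence, for every real $a$,
$$\int(f-a)^2e^{-\beta U_i}dx\ge(1-a)^2+\frac{a^2}2\ge\frac13 .$$
The variational principle gives $|\lambda_1(U_i)|\le3\beta^{-1}\int|\nabla f|^2dx=o(1/\beta)$.

**The information is small.** By (6) and Pinsker's inequality, success forces $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge\frac12$ for every $i\geq 1$. The applied force is the same function of the path and the seed under all hypotheses. Girsanov's theorem and the disjointness of the balls therefore give
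$$cr^{-d}\le\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac\beta4\,\mathbb E_0\int_0^T\sum_i|\nabla U_i(X_t)|^2dt\le C\beta T\,\frac{h^2}{r^2}.$$
Thus $T\ge c\beta^{-1}h^{-2-q}$, which is the claim. ∎

## C Exploration above the critical force

The argument has three steps. We show that the absence of traps gives approximate reachability, we correct the remaining errors with small impulses, and we randomize the endpoint. The first step is in the spirit of chain controllability [14]. The use of regular words and Brouwer's theorem goes back to [15], and density bounds for randomly switched flows appear in [16, 17].

Let $\overline{\mathcal U}_R$ be the closure of $\mathcal U_R$ in $C^1$. It is compact, and its elements have $dR$-Lipschitz gradients bounded by one. Let $\Lambda_\xi$ be a Lipschitz constant of $D\xi$.

### C.1 Reachability

**Lemma 8.** *Let $K'\tau(\xi)>1$, $U\in\overline{\mathcal U}_R$ and $\omega>0$. Consider the system*
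$$\dot x=-\nabla U(x)-D\xi(x)^\top u+w \tag{8}$$
*with measurable controls $|u|\le K'$ and $|w|\le\omega$. From any starting point, the set of points reachable at times $t\ge1$ is dense in $\mathcal X$.*

*Proof.* Let $A$ be the closure of this set, and put $\Lambda=dR+K'\Lambda_\xi$. By continuous dependence on initial data, $A$ is forward invariant under (8). It has nonempty interior: if $x(t)$ solves (8) on $[0,1]$ with $w=0$, then $x(t)+th$ is an allowed trajectory for all small vectors $h$.

Suppose that $A\ne\mathcal X$. Let $\phi=\mathbf 1_A*\varrho$, where $\varrho\geq0$ is a smooth mollifier. Take its radius to be at most $\omega/\Lambda$, and so small that $\phi$ takes both values $0$ and $1$.

Fix a constant $u$ with $|u|\le K'$, and let $x(t)$ be any integral curve of $Y=-\nabla U-D\xi^\top u$. For $|h|\le\omega/\Lambda$, the translate $x(t)-h$ solves (8) with
$$w(t)=Y(x(t))-Y(x(t)-h),\qquad |w(t)|\le\omega .$$
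So $\mathbf 1_A(x(t)-h)$ is nondecreasing in $t$. Averaging over $h$ shows that $\phi(x(t))$ is nondecreasing. Hence $\langle\nabla\phi,Y\rangle\ge0$ everywhere. Optimizing over $u$, we get
$$K'|D\xi\,\nabla\phi|\le-\langle\nabla U,\nabla\phi\rangle\le|\nabla\phi|\qquad\text{on }\mathcal X .$$
By Sard's theorem, $\phi$ has a regular value $a\in(0,1)$. Then $\{\phi>a\}$ is a smooth domain with $K'|D\xi\,\mathbf n|\le1$ on its nonempty boundary. This contradicts (3). ∎

### C.2 A finite library of schedules

A *plan* consists of a target ball $B(y,\rho)$ with $\rho<\frac12$, and of controls $u^p$ indexed by $p\in\overline B(y,2\rho)$. The controls are uniformly bounded, have a common finite duration, and are Lipschitz in $p$ for the $L^1$ norm.

The plan is *accurate* for $(x,U)$ if, for every $p$, the noiseless version of (1) with start $x$ and control $u^p$ ends at distance less than $\rho/2$ from $p$. By Gronwall's inequality, accuracy is an open condition on $(x,U)\in\mathcal X\times\overline{\mathcal U}_R$.

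A *library* is a finite set of plans such that, for every $(x,U)\in\mathcal X\times\mathcal U_R$, the target balls of the accurate plans cover $\mathcal X$.

**Lemma 9.** *Let $\xi$ be bracket generating.*

*(a) If $K>K_c$ and $\sigma,R>0$, there is a library such that every concatenation of its controls and releases is $(K,\sigma)$-admissible.*

*(b) Without the admissibility requirement, there is a single library that serves for all $R$.*

*Proof.* A word with $l$ letters can be executed in a short time $\eta$: for each letter in turn, apply $u=(la_i/\eta)e_{j_i}$ for time $\eta/l$. We call this a *kick*. Its impulse $\int|u|\,dt$ equals the size $S$ of the word. Since $|\nabla U|\le1$, Gronwall's inequality shows that the kick started at $x'$ ends within
$$\big(\operatorname{dist}(x,x')+\eta\big)e^{\Lambda_\xi S} \tag{9}$$
of the image of $x$ under the word.

(a) Fix $K'\in(K_c,K)$ and put $\sigma'=\min(\sigma,K-K')$. Take $r$ from Lemma 7, and choose $\omega$ with $2\omega e^{2\Lambda}\le r/2$, where $\Lambda=dR+K'\Lambda_\xi$.

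Fix $(x,y,U)\in\mathcal X^2\times\overline{\mathcal U}_R$. Lemma 8 gives a solution $x^*$ of (8), of duration at least one, from $x$ to a point within $r/2$ of $y$. Cut its time interval into pieces with lengths in $[1,2]$. On each piece, start from $x^*$, keep the control $u$ and delete $w$. The resulting endpoint is within $2\omega e^{2\Lambda}\le r/2$ of that of $x^*$.

By Lemma 7, a word of size less than $\sigma'$ brings this endpoint back to $x^*$. After the last piece we use instead a regular word of size less than $\sigma'$ that leads to $y$. By the submersion theorem, its amplitudes can be made smooth functions of $p$ in a small ball $\overline B(y,2\rho)$, so that the word leads to $p$ and still has size less than $\sigma'$.

Now execute all these words as kicks. There are finitely many stages, and each is Lipschitz in its starting point, uniformly in $p$. By (9), the resulting plan is accurate for $(x,U)$ once $\eta$ is small. The triples $(x',y',U')$ for which this plan is accurate and $y'\in B(y,\rho)$ form an open neighbourhood of $(x,y,U)$. Compactness gives a library.

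In any concatenation, $|u|\le K'$ outside the kicks, and consecutive kicks are at least one time unit apart. An interval of length $t$ thus meets at most $t+1$ kicks. Its impulse is at most $K't+\sigma'(t+1)\le Kt+\sigma$.

(b) For each $(x,y)$, use a single regular word from $x$ to $y$, with amplitudes depending on $p$ as above. For small $\eta$, (9) shows that the plan is accurate for all starting points near $x$ and all $U\in\mathcal U$. Compactness of $\mathcal X^2$ gives the library. ∎

Given a library, let $\mathsf Q$ be the law of $u^p$ when the plan is chosen uniformly and $p$ is uniform in its parameter ball. In case (b), let $K_0$ be the supremum of $|u^p|$ over the library.

### C.3 A density bound uniform in the temperature

An *episode* is a driven phase drawn from $\mathsf Q$, followed by a release.

**Lemma 10.** *There is $\kappa>0$ with the following property. For all $\beta\ge1$, $U\in\mathcal U_R$ and $x\in\mathcal X$, the release $[t_0,t_0+1]$ of an episode started at $x$ satisfies*
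$$\mathbb E\int_{t_0}^{t_0+1}g(X_t)\,dt\ge\kappa\int_{\mathcal X}g\,dx\qquad\text{for all Borel }g\ge0 .$$

*Proof.* Take a plan that is accurate for $(x,U)$, and fix the Brownian path. The noise is additive, so (1) can be solved path by path. Let $G(p)$ be its endpoint under the control $u^p$.

Gronwall's inequality gives two facts, with constants depending only on the library, $\xi$ and $R$. First, $G$ is $C$-Lipschitz. Second, $|G(p)-p|\le\rho$ for all $p$, provided that $\sqrt{2/\beta}\,\sup|W|\le c$ over the duration of the plan. Since $\beta\ge1$, this event has probability bounded below independently of $\beta$.

On this event, for each $y'\in B(y,\rho)$, the map $p\mapsto y'+p-G(p)$ sends $\overline B(y,2\rho)$ into itself. By Brouwer's theorem, $y'$ lies in the image of $G$. Hence every Borel set $E\subset B(y,\rho)$ satisfies $|E|\le C^d|G^{-1}(E)|$.

The plan and $p$ are independent of $W$. So the probability of choosing this plan and ending in $E$ is at least $c|E|$. Partitioning $\mathcal X$ among the target balls of the accurate plans shows that the law of $X_{t_0}$ dominates $c\,dx$.

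During the release, for each Brownian path, the map $X_{t_0}\mapsto X_t$ is a diffeomorphism of $\mathcal X$. Its Jacobian determinant is $\exp(-\int_{t_0}^t\Delta U(X_{t'})dt')\le e^{dR}$. The release noise is independent of $X_{t_0}$, so a change of variables proves the claim. ∎

## D Proof of Theorem 4

Admissibility follows from Lemma 9. The rest of the proof uses only Lemma 10 and the boundedness of the episode lengths, so it covers both (a) and (b).

### D.1 Estimating one linear functional

The dictionary satisfies $\int J^\top J\,dx=I$ and $\|J(x)\|^2\le\operatorname{tr}J(x)^\top J(x)=m$. The operator $S_M$ is convolution with a rescaled Schwartz kernel of integral one whose higher moments vanish. Taylor's formula therefore gives
$$\|g-S_Mg\|_\infty\le CM^{-j}\|g\|_{C^j},\qquad j\le s .$$
Write $\overline U=\int U\,dx$ and $S_NU-\overline U=z^\top\theta$. Then
$$\nabla U=J\theta+e,\qquad \|e\|_\infty\le CN^{1-s},\qquad |\theta|=\|\nabla S_NU\|_{L^2(dx)}\le1 .$$

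Assume that $\alpha m\le1$. Fix $\ell\in\mathbb R^m$, and put $\ell_t=P_t\ell$ and $J_t=J(X_t)$. By (4),
$$\frac d{dt}|\ell_t|^2=-2\alpha\chi_t|J_t\ell_t|^2,\qquad\text{so}\qquad \alpha\int_0^T\chi_t|J_t\ell_t|^2dt\le\frac{|\ell|^2}2 .$$
During releases, $dX_t=-(J_t\theta+e(X_t))dt+\sqrt{2/\beta}\,dW_t$. Substituting into (4) gives
$$\ell^\top(\widehat\theta-\theta)=-\ell_T^\top\theta+\alpha\int_0^T\chi_t(J_t\ell_t)^\top e(X_t)\,dt-Z_T,$$
where $Z_t=\alpha\sqrt{2/\beta}\int_0^t\chi_{t'}(J_{t'}\ell_{t'})^\top dW_{t'}$. The total release time is $n$. By the Cauchy–Schwarz inequality,
$$|\ell^\top(\widehat\theta-\theta)|\le|\ell_T|+CN^{1-s}|\ell|\sqrt{\alpha n}+|Z_T|,\qquad \langle Z\rangle_T\le\frac{\alpha|\ell|^2}\beta . \tag{10}$$

It remains to bound $\ell_T$. On a release $[t_0,t_0+1]$, put $A=\int_{t_0}^{t_0+1}|J_t\ell_t|^2dt$. Then $|\ell_t-\ell_{t_0}|\le\alpha\sqrt{mA}$, and so
$$\Big(\int_{t_0}^{t_0+1}|J_t\ell_{t_0}|^2dt\Big)^{1/2}\le(1+\alpha m)\sqrt A\le2\sqrt A .$$
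Consequently,
$$|\ell_{t_0+1}|^2=|\ell_{t_0}|^2-2\alpha A\le|\ell_{t_0}|^2-\frac\alpha2\int_{t_0}^{t_0+1}|J_t\ell_{t_0}|^2dt .$$
The vector $\ell_t$ is constant during driven phases, so $\ell_{t_0}$ is known at the start of the episode. Conditionally on the past at that time, Lemma 10 bounds the mean of the last integral below by $\kappa|\ell_{t_0}|^2$. Iterating over the episodes,
$$\mathbb E|\ell_T|^2\le e^{-\kappa\alpha n/2}|\ell|^2 . \tag{11}$$

### D.2 Estimating the potential

Put $B=\beta/\varepsilon$ and $\Gamma=\log(B/\delta)$. Choose
$$M=\lceil C_1B^{1/s}\rceil,\quad n=\Big\lceil\frac{C_2\Gamma}\alpha\Big\rceil,\quad N=\big\lceil C_3(B^{1+q/2}\Gamma)^{1/(s-1)}\big\rceil,\quad \frac1\alpha=\frac{C_4B^{1+q}\Gamma^2}\varepsilon . \tag{12}$$
The constants $C_1,C_2,C_3,C_4$ are taken large, in this order. Since $T\le Cn$, the stated time bound follows.

For large $C_1$ we have $\|U-S_MU\|_\infty\le1/(4B)$. For large $C_3$ we have $N\ge2M$, and hence $S_MS_N=S_M$. Since $s-1\ge d$, we also have $m\le(2N+1)^d\le CB^{1+q/2}\Gamma$. Thus $\alpha m\le1$ for large $C_4$.

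Let $\ell(x)=(S_Mz)(x)$. Then
$$\widehat U(x)-S_MU(x)+\overline U=\ell(x)^\top(\widehat\theta-\theta),\qquad |\ell(x)|^2\le\sum_{0<|\nu|_\infty\le M}|\nu|^{-2}\le CB^q\Gamma .$$
This error is a trigonometric polynomial of degree at most $M$ in each variable. By Bernstein's inequality, its supremum norm is at most twice its largest absolute value on a fixed grid of $CM^d\le CB$ points. We bound each of the three terms in (10) by $1/(24B)$ on this grid.

- By (11), Markov's inequality and a union bound, the first bound fails with probability at most $CB^{3+q}\Gamma(\delta/B)^{\kappa C_2/2}$. This is at most $\delta/2$ for large $C_2$.
- The second term is at most $CN^{1-s}B^{q/2}\Gamma\le CC_3^{1-s}/B$, which is small enough for large $C_3$.
- We have $\langle Z\rangle_T\le C/(C_4B^2\Gamma)$. By (7), the third bound fails with probability at most $CBe^{-cC_4\Gamma}$. This is at most $\delta/2$ for large $C_4$.

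With probability at least $1-\delta$, we conclude that
$$\beta\,\|\widehat U-U+\overline U\|_\infty\le\varepsilon/2 . \tag{13}$$

### D.3 Estimating the eigenpairs

On the event (13), the Boltzmann measure of $\widehat U$ is proportional to $(1+w)\pi$, where $e^{-\varepsilon/2}\le1+w\le e^{\varepsilon/2}$. In particular $|w|\le\varepsilon$. Every Rayleigh quotient changes by a factor in $[e^{-\varepsilon},e^\varepsilon]$, so the min–max principle gives the eigenvalue bound.

Fix $i\ge1$. The eigenfunction bound is trivial unless $\gamma_i\ge\varepsilon$, which we now assume. Write $\mu_j=-\lambda_j$ and $\widehat\mu=-\widehat\lambda_i$. Normalize $\widehat f=\widehat f_i=\sum_jc_jf_j$ in $L^2_\pi$. We use the regularized energy norm of [1, 3] with shift $\widehat\mu$:
$$\|g\|_*^2=\int\big(\beta^{-1}|\nabla g|^2+\widehat\mu g^2\big)d\pi .$$
The comparison of Rayleigh quotients gives $\|\widehat f\|_*^2\le(1+e^\varepsilon)\widehat\mu\le4\widehat\mu$.

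For $a,b>0$ we have $|a-b|/(a+b)=\tanh(\frac12|\log(a/b)|)$. Since $\tanh$ is $1$-Lipschitz,
$$|\mu_j-\widehat\mu|\ge\Big(\gamma_i-\frac\varepsilon2\Big)(\mu_j+\widehat\mu)\ge\frac{\gamma_i}2(\mu_j+\widehat\mu)\qquad\text{for }j\ne i,$$
the case $j=0$ being immediate. Test the eigenvalue equation of $\widehat f$ against $g=\sum_{j\ne i}\operatorname{sign}(\mu_j-\widehat\mu)c_jf_j$. This yields
$$\frac{\gamma_i}2\|g\|_*^2\le\sum_{j\ne i}|\mu_j-\widehat\mu|c_j^2=-\int w\big(\beta^{-1}\langle\nabla\widehat f,\nabla g\rangle-\widehat\mu\widehat fg\big)d\pi\le\varepsilon\|\widehat f\|_*\|g\|_* .$$
Therefore
$$\sin_{L^2_\pi}\angle(\widehat f,f_i)=\|g\|_{L^2_\pi}\le\widehat\mu^{-1/2}\|g\|_*\le4\varepsilon/\gamma_i .\qquad∎$$

## E Proof of Proposition 5

**Part (a).** Lobry [18] proved the analogous statement for arbitrary pairs of vector fields. Here the perturbations must remain gradients. Openness follows from the compactness of $\mathcal X$. For density, it suffices to treat $k=2$.

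Put $F=\nabla\xi_1$, $G_0=\nabla\xi_2$ and $G_{j+1}=[F,G_j]$. By induction, $G_j(x)$ is a polynomial in the $(j+1)$-jet of $\xi$ at $x$, of the form
$$G_j=D^{j+1}\xi_2[F,\dots,F,\cdot\,]+\big(\text{terms in which }\xi_2\text{ is differentiated at most }j\text{ times}\big).$$
Suppose that $F(x)\ne0$, and rotate coordinates so that $F(x)=|F(x)|e_1$. The leading term then has components $|F|^j\partial_1^j\partial_i\xi_2$, $i\le d$, which are multiples of independent jet coordinates. By this triangular structure, the map
$$\text{$2d$-jet of }\xi\ \longmapsto\ (G_0,\dots,G_{2d-1})\in\mathbb R^{d\times2d}$$
is a submersion on the set $\{F\ne0\}$.

Matrices of rank $l<d$ form a submanifold of codimension $(d-l)(2d-l)>d$, and hence so does their preimage. The same argument applies where $\nabla\xi_2\ne0$, with the two CVs exchanged. The jets at which both gradients vanish have codimension $2d>d$.

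By Thom's jet transversality theorem [19, Chapter II], the maps whose jets avoid finitely many given submanifolds of codimension greater than $\dim\mathcal X$ are dense. Every map that avoids the submanifolds above is bracket generating.

**Part (b).** If $\xi$ does not depend on $x_j$, take the slab $\Omega=\{0<x_j<1\}$. If $D\xi$ vanishes at a point, then $|D\xi\,\mathbf n|\le\Lambda_\xi r$ on the sphere of radius $r$ around it, so $\tau(\xi)=0$. This covers every single real CV, because it attains a maximum.

It remains to treat an angle $\vartheta$ whose gradient $F=\nabla\vartheta$ never vanishes. Here $|D\xi\,\mathbf n|=|\langle F,\mathbf n\rangle|$. By compactness, the flow of $F$ has a recurrent point $x$. Take flow-box coordinates $(t,y)$, $|t|\le t_0$, in which $x=(0,0)$ and $F=\partial_t$.

For small $\eta>0$, follow the forward orbit of $x$ until it first meets the face $\{t=-t_0,\ |y|\le\eta\}$, say at $(-t_0,y^*)$. Apart from its endpoints, this arc avoids the box $\{-t_0\le t\le0,\ |y|\le\eta\}$, which can be entered only through that face. Close the arc with the graph $y=\zeta(t)y^*$, where $\zeta:[-t_0,0]\to[0,1]$ is smooth, equal to one near $-t_0$ and to zero near $0$. We obtain a smooth embedded closed curve $\mathsf c$ with $|\dot{\mathsf c}-F(\mathsf c)|\le C\eta$.

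For small $r$, the $r$-neighbourhood of $\mathsf c$ is a smooth domain. Its normal $\mathbf n$ at the boundary point $\mathsf c(t)+r\mathbf n$ is orthogonal to $\dot{\mathsf c}(t)$. Thus $|\langle F,\mathbf n\rangle|\le C(\eta+r)$ on its boundary. Letting $r\to0$ and then $\eta\to0$ gives $\tau(\xi)=0$. ∎
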